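# A short proof of the rounding theorem for capacitated hypergraph vertex separation

Claude

*Autonomous unpublished manuscript*

**Abstract** Bastubbe and Lübbecke showed that a fractional solution of their formulation for capacitated hypergraph vertex separation can be made integer without loss, provided that each vertex is covered with total weight 0 or 1 and an associated Bin Packing instance has the integer round-up property. We derive this theorem from one identity, which shows that, once such a coverage is fixed, the hyperedge constraints describe exactly the fractional bin packings. The identity also confirms their conjecture that the round-up property can fail within their algorithm. This happens at the root node for a hypergraph with 89 vertices.

**Keywords** Hypergraph · Vertex separator · Bin packing · Integer round-up property

**Mathematics Subject Classification** 90C27 · 90C09

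## 1 Introduction

Let $\mathcal H=(\mathcal V,\mathcal E)$ be a finite hypergraph in which every vertex lies in a hyperedge, and let $u\in\mathbb N_{>0}$ and $k\in\mathbb N_{>0}\cup\{\infty\}$. The capacitated hypergraph vertex separator problem (CHVS) asks for at most $k$ disjoint vertex sets, the *shores*, that cover as many vertices as possible. A shore may have at most $u$ vertices, and no hyperedge may meet two shores. The uncovered vertices form the *separator*.

For $W\subseteq\mathcal V$, let $\chi^W$ be its incidence vector, and let $\mathcal H[W]$ be the hypergraph on $W$ whose hyperedges are the nonempty sets $e\cap W$, $e\in\mathcal E$. We regard connected components as vertex sets. Thus $R\subseteq W$ is a union of components of $\mathcal H[W]$ if and only if no hyperedge meets both $R$ and $W\setminus R$.

**Applications and literature** The CHVS models the permutation of a matrix into block-diagonal form with a smallest border of rows. Borndörfer et al. [3] treat this application by branch-and-cut and already use a connection to Bin Packing. Furini et al. [6] give a bilevel approach for graphs.

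Bastubbe and Lübbecke [1] solve the CHVS by branch-and-price, branching on whether a vertex belongs to the separator. The LP solution may still be fractional when no vertex is left to branch on. Their main theoretical result [1, Propositions 1 and 2], which we call the *rounding theorem*, addresses this situation. It says that each remaining component fits into a shore, and that an integer solution of equal value exists if the Bin Packing instance formed by the components has the integer round-up property. Instances without that property have been known since Marcotte [9], and Kartak et al. [8] list small ones. That such instances can arise in the algorithm is Conjecture 1 of [1].

For the uncapacitated problem of cutting a graph into at least $k$ components, Cornaz et al. [5] use a similar formulation and also branch on vertices. Ciccarelli et al. [4] prove for that problem, through LP duality for spanning forests, that integrality of the vertex variables suffices. For the rounding theorem itself, the only earlier proof we know is the one in [1].

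**Our contribution** We prove the rounding theorem under its original hypotheses. The proof in [1] takes the following steps.

1. It shows that the hyperedge constraints at covered vertices are tight.
2. It deduces that adjacent covered vertices lie in the same shores of positive weight, and propagates this through each component.
3. It builds a second vector, indexed by sets of items, and argues that this is a fractional bin packing.
4. It applies the round-up property.
5. It converts the resulting bins into shores.

We replace steps 1, 2, 3, and 5 by a single identity, Eq. (2) below. With a bin written as a set of vertices, the identity says that the given LP solution already is a fractional packing. Read in the other direction, it says that every packing satisfies the hyperedge constraints.

The reduction to Bin Packing and step 4 are due to [1], and Eq. (2) is the inequality behind their step 1 with its remainder written out. Their proof is not long, so the saving is modest in lines. Keeping the remainder, however, also turns their implication into an equivalence. Together with an instance from [8], this proves their conjecture.

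## 2 Rounding in branch-and-price

### 2.1 The shore formulation

With $\mathcal R:=\{R\subseteq\mathcal V:|R|\le u\}$, the model of [1] is

$$
\begin{aligned}
\text{(M)}\qquad\max\quad&\sum_{R\in\mathcal R}|R|\,\lambda_R\\
\text{s.t.}\quad&\sum_{R:\,R\cap e\neq\emptyset}\lambda_R\le 1\quad\forall e\in\mathcal E, &&\text{(M.1)}\\
&\sum_{R\in\mathcal R}\lambda_R\le k, &&\text{(M.2)}\\
&\lambda\in\{0,1\}^{\mathcal R}.
\end{aligned}
$$

Its relaxation (MLP) has $\lambda\ge0$ in place of the last line. A solution of a restricted master LP, extended by zeros, is feasible for (MLP), so we need not treat such solutions separately.

The *coverage* of a vertex $v$ is $z^\lambda_v:=\sum_{R\ni v}\lambda_R$. The coverages determine the objective value:

$$
\sum_{R\in\mathcal R}|R|\,\lambda_R=\sum_{v\in\mathcal V}z_v^\lambda. \tag{1}
$$

### 2.2 Rounding

**Definition 1** For $W\subseteq\mathcal V$, the Bin Packing instance $B(W)$ has capacity $u$ and one item of size $|C|$ for each component $C$ of $\mathcal H[W]$.

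We denote a set of items by its union. The possible contents of a bin, called *patterns*, are then the sets $R\in\mathcal R$ that are unions of components. A *fractional packing* is a vector $\lambda\in\mathbb R_{\ge0}^{\mathcal R}$ that is supported on patterns and covers each item exactly once, that is, $z^\lambda=\chi^W$. It is a *packing* if it is binary, and it *uses* $\sum_R\lambda_R$ bins. This is the Gilmore–Gomory formulation [7] in the form used in [1].

Let $w^*$ and $w^*_{\rm LP}$ be the least number of bins used by a packing and by a fractional packing, respectively. The instance has the *integer round-up property* [2] if $w^*=\lceil w^*_{\rm LP}\rceil$.

**Proposition 1** *Let $W\subseteq\mathcal V$ and $\lambda\in\mathbb R^{\mathcal R}_{\ge0}$ with $z^\lambda=\chi^W$. Then $\lambda$ satisfies* (M.1) *if and only if it is a fractional packing of $B(W)$.*

*Proof* All sets of positive weight lie in $W$, so (M.1) holds trivially for hyperedges that miss $W$. For $e\in\mathcal E$ and $v\in e\cap W$, the sets containing $v$ have total weight 1, and hence

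$$
\sum_{R:\,R\cap e\ne\emptyset}\lambda_R\;=\;1+\sum_{R:\,R\cap e\ne\emptyset,\ v\notin R}\lambda_R. \tag{2}
$$

So (M.1) holds if and only if the last sum vanishes for all such $e$ and $v$. This says that no hyperedge meets both $R$ and $W\setminus R$ when $\lambda_R>0$, that is, that $\lambda$ is supported on patterns. □

**Proposition 2** (Rounding theorem [1]) *Let $\lambda$ be feasible for* (MLP) *with $z^\lambda_v\in\{0,1\}$ for all $v\in\mathcal V$, and let $W:=\{v:z_v^\lambda=1\}$. Then every component of $\mathcal H[W]$ has at most $u$ vertices. If $B(W)$ has the integer round-up property, then* (M) *has a solution with the same objective value as $\lambda$.*

*Proof* By Proposition 1, $\lambda$ is a fractional packing. Hence every component lies in a pattern and has at most $u$ vertices, and $w^*_{\rm LP}\le k$ by (M.2). The round-up property gives a packing with $\lceil w^*_{\rm LP}\rceil\le k$ bins. This packing satisfies (M.2), satisfies (M.1) by Proposition 1, and has the same value as $\lambda$ by (1). □

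**Remark 1** The integer solution has the same coverage as $\lambda$, so it respects all branching decisions on vertices. Proposition 1 also gives the exact criterion: (M) has a solution with coverage $\chi^W$ if and only if $B(W)$ can be packed into at most $k$ bins.

### 2.3 Failure of the round-up property

The proof of the rounding theorem is complete, and we now show that its round-up hypothesis cannot be dropped. When the LP solution is fractional with coverage $\chi^W$, Algorithm 1 of [1] tries to pack $B(W)$ into $k$ bins. Every integer instance without the round-up property can make this attempt fail.

**Proposition 3** *Consider a Bin Packing instance with capacity $u$ and sizes $s_1,\dots,s_h\in\{1,\dots,u\}$, and an integer $k$ with $w^*_{\rm LP}\le k<w^*$. Let $\mathcal H$ consist of disjoint hyperedges of cardinalities $s_1,\dots,s_h$, so that $B(\mathcal V)$ is the given instance. Then every optimal solution of* (MLP) *has coverage $\chi^{\mathcal V}$ and value $|\mathcal V|$, and no solution of* (M) *attains this value.*

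*Proof* By (M.1), all coverages are at most 1. By (1), the value of a feasible $\lambda$ is therefore at most $|\mathcal V|$, with equality exactly when $z^\lambda=\chi^{\mathcal V}$. By Proposition 1, the solutions of (MLP) with value $|\mathcal V|$ are precisely the fractional packings using at most $k$ bins. One exists since $w^*_{\rm LP}\le k$, and none is binary since $k<w^*$. □

**Example 1** Take $u=18$, $k=5$, and the sizes

$$4,\ 4,\ 6,\ 6,\ 6,\ 7,\ 7,\ 9,\ 9,\ 9,\ 10,\ 12.$$

This instance was found by computer search in [8, Table 1]. We check $w^*_{\rm LP}\le5<w^*$ by hand. Items of equal size are distinct, so several patterns may have the same sizes. Assign weights as follows.

| Sizes in the pattern | 12, 6 | 6, 6, 6 | 9, 9 | 10, 4, 4 | 10, 7 | 7, 7, 4 |
|---|---|---|---|---|---|---|
| Number of such patterns | 3 | 1 | 3 | 1 | 2 | 2 |
| Weight of each | 1/3 | 2/3 | 1/2 | 3/5 | 1/5 | 2/5 |

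Each item receives total weight 1, and the weights sum to $149/30<5$.

Suppose that five bins suffice. The sizes sum to $89$, so four bins are full and one has load 17. No subset of the items other than the 9s has total size 9, and the only set of items of total size 8 is the pair of 4s. A bin holds at most two of the three 9s, so some bin holds exactly one. That bin cannot be full, so it has load 17 and contains both 4s. The bin with the 10 must then be full, which also requires both 4s. This is a contradiction.

Proposition 3 now yields a hypergraph with 89 vertices and 12 hyperedges. Every optimal solution of its root LP is fractional, leaves no vertex to branch on, and passes an instance without the round-up property to Algorithm 1 of [1]. This proves Conjecture 1 of [1]. The example satisfies $u=\lceil|\mathcal V|/k\rceil$, the choice made in the experiments with fixed $k$ in [1].

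## 3 Conclusion

Once every vertex has coverage 0 or 1, the hyperedge constraints of the shore formulation and the Gilmore–Gomory constraints define the same set of vectors. The rounding theorem follows by applying the round-up property to this set. The same equivalence turns Bin Packing instances without that property into CHVS instances on which vertex branching and repair alone get stuck. An additional mechanism, such as the fallback branching rule provided in [1], is therefore needed in general.
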